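# Updating the Repeated Median Line: A Conditional Near-Linear Lower Bound and a Polylogarithmic Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernholt and Fried showed that the repeated median line of the last $n$ observations of a time series can be updated in $O(n)$ time. We prove that this is optimal up to a factor $n^{o(1)}$, unless satisfiability of CNF formulas with $N$ variables and polynomially many clauses of unbounded width can be decided in time $O(2^{(1-\delta)N})$ for a fixed $\delta>0$. The bound holds even offline and for equidistant integer data. Robustness itself is much cheaper. For equidistant real data, we update the S- and MM-lines with Welsch loss, with objective values within $\eta$ of the global optimum, deterministically in $(\log(n/\eta))^{O(1)}$ arithmetic operations in the worst case. The computed lines have a breakdown point of 50 % asymptotically.

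**Keywords:** Robust regression, robust filtering, repeated median, S-estimator, MM-estimator, conditional lower bounds

## 1 Introduction

Extracting a trend from measurements which contain artifacts is a basic task in online monitoring. A standard approach moves a window along the time series and fits a line to each window [6]. Since nobody screens the data beforehand, the fit should have a high breakdown point, which is the smallest fraction of replaced observations that can make it unbounded. For a regression equivariant line estimator this fraction is at most $\lfloor n/2\rfloor/n$ [19]. The limit of 50 % is reached, among others, by the repeated median [23], by S-estimators [20] and by MM-estimators [25].

Throughout, $y_i$ is the value observed at the integer time $i$, and a *window* $W$ consists of $n$ consecutive times. As in [4], the median of $m$ numbers is the one of rank $\lfloor m/2\rfloor$.

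**Definition 1.1 (Repeated Median)** *Let $a_{ij}=(y_i-y_j)/(i-j)$. The repeated median line of $W$ has the slope and the intercept*

$$\beta_{RM}=\operatorname*{med}_{i\in W}\ \operatorname*{med}_{j\in W,\,j\ne i}a_{ij},\qquad \mu_{RM}=\operatorname*{med}_{i\in W}\,(y_i-\beta_{RM}\,i).$$

A single window can be processed in $O(n\log^2n)$ time deterministically [24] and in $O(n\log n)$ expected time [15]. Bernholt and Fried [4] asked how much can be gained from the work already done for the previous window. They maintain the dual line arrangement and obtain an update time of $O(n)$. We know of no polynomial improvement for worst-case data, and of no polynomial lower bound.

We show that an update time of $O(n^{1-\varepsilon})$ would speed up satisfiability testing by an exponential factor. Unless this is possible, previous windows are almost useless for the repeated median. The choice of the assumption needs care. The 3SUM hypothesis has been refuted [2], as has the hypothesis of [7] on arithmetic progressions of fixed length [1, 9]. Subexponential algorithms have been announced for formulas of fixed clause width [5, 16]. We therefore start from constraints which may each involve a number of variables of order $N/\log N$. To our knowledge, no algorithm with running time $O(2^{(1-\delta)N})$ is known for them.

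This leaves the question behind [4]: how fast can a line with 50 % breakdown point be updated? We consider the following estimators, which use the Welsch loss $1-\exp(-x^2)$.

**Definition 1.2 (S- and MM-Line)** *Let $\nu=\lceil n/2\rceil+1$ and $\lambda=\nu-\frac12$, and fix a constant $c\ge1$. For a line $\ell$ and $\sigma>0$ put*

$$G(\ell,\sigma)=\sum_{i\in W}\exp\Big(-\frac{(y_i-\ell(i))^2}{\sigma^2}\Big),\qquad \sigma(\ell)=\inf\{\sigma>0: G(\ell,\sigma)\ge\lambda\}.$$

*An S-line minimises $\sigma(\ell)$, and the minimum is denoted by $\sigma^*$. An MM-line maximises $G(\ell,c\sigma^*)$. If $\sigma^*=0$, the MM-line is the S-line.*

MM-estimators were introduced to combine a high breakdown point with high Gaussian efficiency [25]. Both optimisation problems are non-convex and are usually treated by random starts and local improvement [21]. The streaming algorithms of [3] approximate other robust lines, at a cost polynomial in the inverse of the error. We approximate the global optima of Definition 1.2 in a time per update which is polylogarithmic both in $n$ and in the inverse of the error.

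Section 2 explains the main ideas and states the results. The lower bound is proved in Section 3, and the update algorithm is given in Section 4.

## 2 The Results

The lower bound also covers algorithms which miss the medians by some ranks. Let $\Delta\ge1$ be an integer. We say that the point $i\in W$ *pulls up* at the slope $b$ if more than $n/2+\Delta$ of its slopes $a_{ij}$ are larger than $b$. It *pulls down* if more than $n/2+\Delta$ of them are smaller than $b$. The slope $b$ is *$\Delta$-approximate* if at most $n/2+\Delta$ points pull up at $b$ and at most $n/2+\Delta$ points pull down.

The slope $\beta_{RM}$ is 1-approximate under any of the usual conventions for the median. If more than $n/2+\Delta$ points pull up at $b$, then every $\Delta$-approximate slope is larger than $b$. The symmetric statement holds for pulling down.

An instance of the *constraint problem* consists of $N$ Boolean variables, $m$ constraints and an integer $0\le h\le m$. Each constraint is an arbitrary Boolean function of at most $k$ variables, given by its truth table. The question is whether some assignment satisfies at least $h$ constraints.

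We encode an assignment by a pair $(x,u)$ of integers. The number $x$ selects a point of the time series, and $u$ selects a slope $b_u$ and a window. In this window, the point pulls up at $b_u$ exactly if the assignment satisfies at least $h$ constraints. The remaining points keep the outer median so close to a tie that one successful $x$ tips it. Thus one output of the filter decides about $2^{N/2}$ assignments.

**Theorem 2.1** *Let $0\le\gamma<\frac12$, $0<\varepsilon\le1-2\gamma$ and $\Delta=\lceil n^\gamma\rceil$. Suppose that an algorithm receives a series of at most $2n$ integers from $[0,n^\varepsilon]$ and computes a $\Delta$-approximate slope for each of its windows in total time $O(n^{2-2\gamma-\varepsilon})$. Then there is a $\delta>0$ such that the following problems can be solved in time $O(2^{(1-\delta)N})$:*

*(a) the constraint problem with $m\le2^{\delta N}$ and $k\le\delta N/\log N$;*

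*(b) satisfiability of CNF formulas with $N$ variables and at most $2^{\delta N/\log N}$ clauses of arbitrary width.*

*For $\gamma=0$, the same follows if the algorithm returns only the value of the exact repeated median line at the centre of each window.*

With $\gamma=0$, the theorem applies to every method which processes an observation in amortised time $O(n^{1-\varepsilon})$. For data with $n^{o(1)}$ consecutive integer values, Section 3.5 gives a matching upper bound for every $\gamma$.

The update algorithm rests on two observations. First, every line which fits half of the window is close to one of 48 reference lines, and these remain valid for $\Omega(n)$ steps. Second, near a reference line, $G$ is almost a polynomial of logarithmic degree, whose coefficients can be read from a search tree. We count arithmetic operations and comparisons of real numbers.

**Theorem 2.2** *Let $n\ge160$ and $0<\eta\le\frac14$. For arbitrary real values at equidistant times, a deterministic algorithm maintains lines $\ell_S$ and $\ell_M$ with*

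$$\sigma(\ell_S)\le(1+\eta)\sigma^*,\qquad G(\ell_M,c\sigma^*)\ge\max_\ell G(\ell,c\sigma^*)-\eta .$$

*If $\sigma^*=0$, both lines equal the exact S-line. An update takes $(\log(n/\eta))^{O(1)}$ operations in the worst case. The space and the time for the first window are $n(\log(n/\eta))^{O(1)}$.*

## 3 The Lower Bound

Arithmetic progressions correspond to collinear points on equally spaced horizontal lines. This correspondence underlies the reductions of Gajentaan and Overmars [11] and of Fischer [8]. We first translate constraints into progressions, and then build a time series whose repeated medians detect them.

### 3.1 Encoding the constraints

We control the terms of a progression by the Chinese remainder theorem. Green and Ruzsa [12] use it in a related way for the arithmetic Kakeya problem.

Let $N$ be sufficiently large, $f=6\lceil\log_2N\rceil$ and $g=\lceil N/(2f)\rceil$. Divide the variables into $2g\le N$ groups of at most $f$ variables. Let $q_1<\dots<q_{2g}$ be the first primes above $2^f$. For every large $t$ there is a prime in $(t,t+t^{2/3}]$ [14]. For $t\le2^{f+1}$ we have $t^{2/3}\le2^{f+1}/N^2$, and hence $q_j\le2^f(1+2/N)$ for all $j$. The product of any $g$ of these primes is therefore at most

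$$M=3\cdot2^{fg}\le2^{N/2}N^{O(1)}.$$

A pair $(x,u)\in\{0,\dots,M-1\}^2$ encodes the following assignment. Group $j$ receives the lowest binary digits of $x\bmod q_j$ if $j\le g$, and those of $(x+u)\bmod q_j$ if $j>g$. Every assignment is encoded by some pair, since we can choose first $x$ and then $u$ by the Chinese remainder theorem.

Put $Q=2^{(f+1)k}$ and $K=mQ$. The $t$-th constraint reads at most $k$ groups, and the product of their primes is at most $Q$. We can thus choose an integer $s_t\in((t-1)Q,tQ]$ such that, for each of these groups $j$,

$$s_t\equiv0\pmod{q_j}\ \text{ if }j\le g,\qquad s_t\equiv1\pmod{q_j}\ \text{ if }j>g.$$

Then $(x+s_tu)\bmod q_j$ is the residue which defines group $j$. Hence the single number $x+s_tu$ determines whether the constraint holds. Let $A_{s_t}$ be the set of integers for which it holds, and let $A_s=\emptyset$ for all other integers $s$. Membership can be tested in $N^{O(1)}$ time. Since the $s_t$ are distinct, we obtain:

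**Lemma 3.1** *The assignment encoded by $(x,u)$ satisfies exactly*

$$\chi(x,u)=|\{s\in\{1,\dots,K\}:x+su\in A_s\}|$$

*constraints. Every assignment is encoded, and $K\le mN^{O(k)}$.*

### 3.2 Building the time series

Let $J=K+3$ and take any $n\ge10^4J^3M\Delta$. Define

$$\rho=14\Delta,\qquad L=(K+2)M,\qquad \Gamma=4J^2\rho M,$$

$$D=\lfloor n/(41J)\rfloor,\qquad Z=JD,\qquad H=130J.$$

The bound on $n$ gives $D\ge4\Gamma$ and $41Z\le n\le42Z$. We use negative times and values, since translations do not change any slope.

The *core* of the series occupies the times $-Z,\dots,Z-1$. The *slot* $(s,t)$ consists of the $\rho$ consecutive times starting at $sD+t\rho$. The core has three kinds of points.

- *Probes.* For $0\le x<M$, the slot $(0,3x)$ has the value $0$.
- *Marks.* Let $-K-2\le s\le K$, $s\ne0$ and $-L\le z\le L$. If $z\in A_s$, the slot $(s,3z-1)$ has the value $s$. Otherwise the slot $(s,3z+1)$ has the value $s$.
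- *Fillers.* All other points of the core have the value $-3H$.

Probes and marks are called *special*. Their number is $M\rho+(2K+2)(2L+1)\rho\le\Gamma$. A special point of value $s$ lies within distance $\Gamma$ of the time $sD$. So all of them fit into the core, and they appear in increasing order of their values.

Let $X$ be the total number of probes and negative marks, and put

$$\varphi=2Z-2X+\rho .$$

Then $\Gamma\le\varphi\le2Z$. Write $n-2Z-\varphi=12w+e$ with integers $w$ and $0\le e<12$. The number $R=n-12w$ is at most $5Z$, and hence $w\ge3Z$. Table 1 shows the whole series, which has length $n+\varphi\le2n$.

| part | $B_0$ | $B_1$ | $B_2$ | core | $B_3$ | $B_4$ | $B_5$ | $B_6$ |
|---|---|---|---|---|---|---|---|---|
| length | $\varphi$ | $2w$ | $3w$ | $2Z$ | $3w$ | $2w$ | $2w+e$ | $\varphi$ |
| value | $3H$ | $-H$ | $2H$ | | $-2H$ | $H$ | $3H$ | $H$ |

Table 1: The series from left to right. Each block $B_j$ is constant.

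For $0\le\tau\le\varphi$, let $W_\tau$ be the window which omits the first $\tau$ points of $B_0$ and contains the first $\tau$ points of $B_6$.

If two points have different values and are not both special, their values differ by at least $129J$. Since $n\le42JD$, we have the following property.

(P) *If two points of a window have different values and are not both special, their slope exceeds $3/D$ in absolute value.*

### 3.3 Counting the slopes

Fix $u\in\{0,\dots,M-1\}$ and put

$$b_u=\frac1{D+3\rho u}.$$

The *balance* of a point $i$ at the slope $b$ is the sum of $\operatorname{sgn}(a_{ij}-b)$ over all other points $j$ of the window.

**The probes.** Let $i$ be a probe in the slot $(0,3x)$. We compute its balance at $b_u$ in $W_\tau$.

By (P), the points of $B_1,B_4,B_5,B_6$ count positively and those of $B_0,B_2,B_3$ count negatively. Together they contribute

$$\theta=2\tau-\varphi+e .$$

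The blocks make the same contribution for every special point and every $b\in(0,3/D]$.

The line through the probe with slope $b_u$ reaches the height $s$ at a time in the slot $(s,3z)$, where $z=x+su\in[-L,L]$. This slot contains no marks, so no slope of the probe equals $b_u$. For $s>0$, a mark of value $s$ counts positively exactly if it lies before this slot. These marks contribute $\rho(2z+1)$ if $z\in A_s$, and $\rho(2z-1)$ otherwise. For $s<0$, a mark counts positively exactly if it lies after the slot, and the contribution is $\rho(1-2z)$. Summing over $s$ gives

$$\rho\,\big(-4x+\kappa u+2\chi(x,u)+2\big),\qquad\text{where }\kappa=K(K+1)+(K+2)(K+3).$$

Fillers before $i$ count positively and fillers after $i$ count negatively. Their numbers are

$$Z+2x\rho-(K+2)(2L+1)\rho\qquad\text{and}\qquad Z-2x\rho-M\rho-K(2L+1)\rho ,$$

respectively. The other $M\rho-1$ probes give the slope $0$ and count negatively. The terms linear in $x$ cancel, and the balance equals

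$$\theta+\rho\,\big(\kappa u+2\chi(x,u)-4L\big)+1 .$$

Each step of the window increases $\theta$ by 2. Let $\tau_u$ be the integer $\tau$ for which

$$\theta+\rho(\kappa u+2h-4L)+1\in\{\rho,\rho+1\}.$$

For this choice, $|\theta|\le\rho(\kappa M+2K+4L+2)\le\Gamma/2$. Thus $|\theta-e|\le\Gamma\le\varphi$, which shows that $0\le\tau_u\le\varphi$. From now on we work in $W_{\tau_u}$, where the balance of the probe is

$$2\rho\,(\chi(x,u)-h)+\rho\qquad\text{or}\qquad2\rho\,(\chi(x,u)-h)+\rho+1.\tag{1}$$

It is at least $\rho$ if $\chi(x,u)\ge h$ and at most $1-\rho$ otherwise. As $\rho-2>2\Delta$, the probe pulls up at $b_u$ in the first case and pulls down in the second.

**The other points.** Their behaviour is the same for all $b\in(0,3/D]$.

Consider a mark at the time $j$. The number of core points before it minus the number after it is $2j+1$. Removing the special points from this count changes it by at most $\Gamma$. The special points contribute at most $\Gamma$ in absolute value, whichever sign is given to slopes equal to $b$. So the balance differs from $2j+1$ by at most $2\Gamma+|\theta|\le5\Gamma/2$. Since $|j|\ge D-\Gamma\ge3\Gamma$, the positive marks pull up and the negative marks pull down.

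For each remaining point, Table 2 lists at least $7w$ partners. In the upper four rows their slopes exceed $b$ by (P). In the lower four rows their slopes are at most $0$. This decides the direction, because $n/2+\Delta\le6w+5Z/2+\Delta<7w$.

| point | partners | direction |
|---|---|---|
| in $B_1$ | $B_2,B_4,B_5$ | up |
| filler | $B_3,B_4,B_5$ | up |
| in $B_4$ | $B_1,B_3,B_5$ | up |
| in $B_5$ | $B_1,B_2,B_3$ | up |
| in $B_0$ | $B_1,B_2,B_3$ | down |
| in $B_2$ | $B_2,B_3,B_4$ | down |
| in $B_3$ | $B_1,B_2,B_3$ | down |
| in $B_6$ | $B_2,B_4,B_5$ | down |

Table 2: The direction in which the non-special points pull.

**The outer median.** Apart from the probes, the number of points which pull up is

$$6w+e+2Z-X=\frac{n+e-\rho}{2}.$$

If $\chi(x,u)\ge h$ for some $x$, at least $\rho$ probes join them at $b_u$. Then at least $(n+\rho)/2$ points pull up. Otherwise all remaining points pull down, and there are at least $(n+\rho-11)/2$ of them. Both numbers exceed $n/2+\Delta$. This proves:

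**Lemma 3.2** *Let $\beta$ be a $\Delta$-approximate slope of $W_{\tau_u}$. If $\chi(x,u)\ge h$ for some $x$, then $\beta>b_u$. Otherwise $\beta<b_u$.*

We also show that the level of the exact line determines its slope. All slopes between a probe and a mark lie in $(0,2/D]$. When $b$ grows from $b_u$ to $3/D$, at least $\rho$ marks of each of the $K+2$ negative values switch to counting negatively. By (1), all probes then pull down. When $b$ falls from $b_u$ to a sufficiently small positive number, at least $(K-\chi(x,u))\rho$ positive marks switch to counting positively, and all probes pull up. The count above now gives $0<\beta_{RM}<3/D$.

By (P), the $5w+2Z$ points with values below $H$ have the smallest residuals $y_i-\beta_{RM}\,i$. They are followed by the $\tau_u$ points of $B_6$, and then by the points of $B_4$ in reverse order of time. We have

$$\lfloor n/2\rfloor-5w-2Z-\tau_u=w+\lfloor R/2\rfloor-2Z-\tau_u\in[1,2w],$$

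since $2Z+\tau_u\le R\le5Z$, $\tau_u\le2Z$ and $w\ge3Z$. So the median residual belongs to a known point of $B_4$. At least $8w>n/2$ points of the window precede this block.

**Corollary 3.3** *The repeated median line of $W_{\tau_u}$ passes through a known point to the right of the centre of the window. Its slope can be computed from its value at the centre in constant time.*

### 3.4 Solving the satisfiability problems

*Proof of Theorem 2.1.* Given an instance of the constraint problem, choose $n$ minimal, up to a constant factor, such that $n^{1-\gamma}\ge2\cdot10^4J^3M$ and $n^\varepsilon\ge6H$. Then $n\ge10^4J^3M\Delta$ and

$$n^{1-\gamma}\le2^{N/2}(mN^k)^{O(1)},$$

where the constants depend on $\varepsilon$ and $\gamma$. Build the series in time $nN^{O(1)}$, add $3H$ to all values, and run the assumed algorithm. By Lemmas 3.1 and 3.2, the answer is yes exactly if, for some $u$, the slope returned for $W_{\tau_u}$ exceeds $b_u$. If the algorithm returns levels, we first apply Corollary 3.3.

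Since $n\le n^{2-2\gamma-\varepsilon}\le(n^{1-\gamma})^{2-\varepsilon}$, the total time is

$$2^{(1-\varepsilon/2)N}(mN^k)^{O(1)}.\tag{2}$$

In case (a) the last factor is $2^{O(\delta N)}$, and a small $\delta$ gives the claim.

For (b) we use the width reduction of Schuler [22]. Let the formula have $m\ge2$ clauses, none of which contains a variable twice, and put $k=2\lceil\log_2m\rceil+2$. As long as some clause has more than $k$ literals, we branch. In one branch the clause is replaced by its first $k$ literals. In the other branch these literals are set to false and the formula is simplified.

Along a path, each clause is truncated at most once. A leaf is therefore determined by the sequence of clauses at which the second branch was taken. There are at most $m^j$ leaves with $j$ such branchings. Each of them is an instance of the constraint problem with $N-jk$ variables, in which all constraints have to be satisfied.

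We have $m2^{-(1-\varepsilon/2)k}\le\frac12$, so the bounds (2) for the leaves are dominated by a geometric series. Their sum is $2^{(1-\varepsilon/2)N}N^{O(\log m)}$, which also covers the cost of the branching. In case (b) the last factor is again $2^{O(\delta N)}$. □

### 3.5 Matching the bound

The dependence on $\Delta$ cannot be improved for coarsely quantised data. Let the values lie in $\{0,\dots,U\}$ with $U\ge1$, and let $\Delta\le n$. For each value we keep its times in a queue, stored as an array. The following computation is repeated every $\lceil\Delta/2\rceil$ steps.

Cut the window into intervals of length $\lceil\Delta/(2U)\rceil$. The points with the same value in the same interval form a class. There are $O(U^2n/\Delta)$ classes, and they are found by binary search. Choose one point of each class. Its slopes form $O(U)$ sorted sequences, so their median can be selected in $O(U\log n)$ time [10]. Assign this median to all points of the class, and let $\beta$ be the median of the $n$ assigned numbers. It is found by weighted selection.

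For two different fixed values $y_i$ and $y_j$, the offsets $j-i$ with $a_{ij}>\beta$ form an interval or the complement of an interval. Hence, for two points $i,i'$ of one class, the numbers of slopes above $\beta$ differ by at most $U|i-i'|\le\Delta/2$. So at least $\lfloor n/2\rfloor$ points have at most $(n+\Delta)/2$ slopes above $\beta$.

Before the next computation at most $(\Delta-1)/2$ points are exchanged. Thus at most $n/2+\Delta$ points pull up at $\beta$ during this period. The same argument applies to pulling down.

**Corollary 3.4** *For values in $\{0,\dots,U\}$, a $\Delta$-approximate slope can be maintained in amortised time $O(1+U^3(n/\Delta^2)\log n)$ per update.*

## 4 Updating S- and MM-Lines

Let $\omega(\ell)$ be the $\nu$-th smallest of the absolute residuals $|y_i-\ell(i)|$, $i\in W$. Two estimates connect it with $G$:

$$G(\ell,\sigma)\ge\lambda-\tfrac14\quad\Longrightarrow\quad\omega(\ell)\le\sigma\sqrt{\ln(4n)},\tag{3}$$

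$$\sigma(\ell)\le\sqrt{2n}\;\omega(\ell).\tag{4}$$

For (3), the $\nu-1$ largest terms of $G$ contribute at most $\nu-1$. The others then contribute at least $\frac14$, and each is at most $\exp(-\omega(\ell)^2/\sigma^2)$. For (4), every $\sigma>\sqrt{2n}\,\omega(\ell)$ gives $\nu$ terms which are at least $1-1/(2n)$.

By (3), the sets $\{\ell:G(\ell,\sigma)\ge\lambda\}$ are compact, so the optima in Definition 1.2 are attained. Moreover, $\sigma^*=0$ holds exactly if some line contains $\nu$ points. This line is unique, since any two sets of $\nu$ times in $W$ have at least two times in common.

### 4.1 Finding reference lines

Put $q=\lceil7n/32\rceil$, and let $V$ consist of $4q$ consecutive times, starting at $t_0$.

**Lemma 4.1** *From the observations in $V$ alone, at most 48 reference lines with the following property can be computed in $O(n)$ time. For every window $W\supseteq V$ and every line $\ell$, some reference line $\ell'$ satisfies $|\ell(i)-\ell'(i)|\le19\,\omega(\ell)$ for all $i\in W$.*

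*Proof.* Divide $V$ into $q$ quadruples $\{i,i+q,i+2q,i+3q\}$. Consider the $6q$ slopes of the pairs within these quadruples, and select those whose rank is a multiple of $\lceil q/2\rceil$. There are at most 12 of them. For each selected slope $b$, select the elements of ranks $q,2q,3q,4q$ among the numbers $y_i-b(i-t_0)$, $i\in V$. Each of them is the value at $t_0$ of a reference line with slope $b$.

Now fix $W$ and $\ell$, and write $\omega=\omega(\ell)$. Call the time $i$ *good* if $|y_i-\ell(i)|\le\omega$. At least $n/2-n/8\ge3q/2$ times in $V$ are good. A quadruple with $t$ good times contains at least $t-1$ good pairs, so there are at least $\lceil q/2\rceil$ good pairs. Their slopes lie within $2\omega/q$ of the slope of $\ell$. The slopes in this interval have consecutive ranks, and hence it contains a selected slope $b$.

For good $i\in V$, the number $y_i-b(i-t_0)$ lies within $9\omega$ of $\ell(t_0)$. There are at least $q$ such numbers, so one of the four selected values lies in this range too. As $n\le5q$, the corresponding line differs from $\ell$ on $W$ by at most $9\omega+10\omega$. □

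### 4.2 Maximising at a given scale

Fix an accuracy $0<\xi\le\frac14$, and put

$$\Lambda=\Big\lceil19\sqrt{\log_2(3n/\xi)}\Big\rceil,\qquad d=50\Lambda^2=O(\log(n/\xi)).$$

For each reference line $\ell'$ we keep the points of the window in a balanced search tree, ordered by $|r_i|$, where $r_i=y_i-\ell'(i)$. Every node stores the sums of $i^jr_i^k$ over its subtree for $0\le j,k<2d$. Inserting or deleting a point takes $O(d^2\log n)$ operations. Within the same bound we can find $\omega(\ell')$, or the sums over all points with $|r_i|$ below a given threshold.

The reference lines are renewed by global rebuilding [17]. Every $p=\lfloor n/20\rfloor$ steps we start a new copy of the structure, with the $4q$ latest times as $V$. Computing its reference lines and filling its trees is spread over $p$ steps, during which it also follows the moving window. This needs $O(1)$ tree operations per step. The copy is then used for the next $p$ steps. Since $2p\le n-4q$ for $n\ge160$, the set $V$ remains inside the window throughout. The first copy is built at once.

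The next lemma replaces a sum of Gaussians by a polynomial built from moments, as in the fast Gauss transform [13].

**Lemma 4.2** *Given $\sigma>0$, we can find in $d^{O(1)}$ operations a line $\hat\ell$ and a number $\hat G$ such that $|\hat G-G(\hat\ell,\sigma)|\le\xi$, and such that $\hat G\ge G(\ell,\sigma)-2\xi$ for every line $\ell$ with $G(\ell,\sigma)\ge\lambda$.*

*Proof.* Let $t_i\in[0,1]$ be the time $i$, rescaled linearly so that the window runs from 0 to 1. By (3) and Lemma 4.1, every line with $G(\ell,\sigma)\ge\lambda$ has the form

$$\ell(i)=\ell'(i)+\sigma\big(\alpha_0(1-t_i)+\alpha_1t_i\big),\qquad(\alpha_0,\alpha_1)\in[-\Lambda,\Lambda]^2,$$

for some reference line $\ell'$. We treat each reference line separately.

The points with $|r_i|>2\Lambda\sigma$ contribute at most $n\exp(-\Lambda^2)\le\xi/3$ to $G$, and we omit them. For the other points,

$$v_i=\big(r_i/\sigma-\alpha_0(1-t_i)-\alpha_1t_i\big)^2\in[0,9\Lambda^2].$$

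Replace $\exp(-v_i)$ by its Taylor polynomial of degree $d-1$. The error per point is at most $v_i^d/d!\le2^{-d}\le\xi/(3n)$. The sum is a polynomial in $(\alpha_0,\alpha_1)$ of degree less than $2d$. Its coefficients are obtained from the stored sums in $d^{O(1)}$ operations, and their absolute values are at most $2^{O(d)}$.

By bisection we round the coefficients to rational numbers with $O(d\log d)$ bits, changing the polynomial by at most $\xi/3$ on the square. The resulting polynomial $P$ differs from $G$ by at most $\xi$ on the square.

For a fixed number of variables, the solvability of a system of polynomial inequalities with rational coefficients can be decided in time polynomial in its size, degree and bit length [18]. A binary search therefore yields a number $v$ with $\max P-\xi/2\le v\le\max P$, where the maximum is taken over the square. We then quarter the square repeatedly, always keeping a part which contains a point with $P\ge v$.

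The gradient of $P$ is bounded by $2^{O(d\log d)}$ on the square. After $O(d\log d)$ rounds, the centre of the remaining part therefore has a value of at least $\max P-\xi$. Among all reference lines, we return the largest such value as $\hat G$, together with its line. □

### 4.3 Searching for the scale

An additive error in $G$ could be useless for finding $\sigma^*$ if $G$ were almost constant over a large range of scales. The half-integer threshold $\lambda$ excludes this.

**Lemma 4.3** *We have $0\le\partial G/\partial\ln\sigma\le n$. If $G(\ell,\sigma)\ge\lambda$ and $0<\zeta\le1$, then $G(\ell,(1+\zeta)\sigma)\ge\lambda+\zeta/8$.*

*Proof.* Let $g_i\in(0,1]$ be the terms of $G$. The derivative equals $2\sum_ig_i\ln(1/g_i)$, which is at most $n$. It is at least

$$2\sum_ig_i(1-g_i)\ge\sum_i\min(g_i,1-g_i).$$

The last sum is at least the distance from $G$ to the nearest integer. Hence the derivative is at least $\frac14$ while $\lambda\le G\le\lambda+\frac14$. The claim follows from $\ln(1+\zeta)\ge\zeta/2$. □

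*Proof of Theorem 2.2.* Put $\zeta=\eta/(3n)$ and $\xi=\zeta/24$. After updating the trees, compute the minimum $\omega_0$ of $\omega(\ell')$ over the reference lines. Lemma 4.1 gives $\omega_0\le20\,\omega(\ell)$ for every line $\ell$. With (3) and (4) we obtain

$$\frac{\omega_0}{20n}\le\sigma^*\le n\,\omega_0 .$$

If $\omega_0=0$, the minimising reference line is the exact S-line, and we return it.

Otherwise, call a scale $\sigma$ *accepted* if Lemma 4.2 returns $\hat G\ge\lambda+\xi$. In this case $G(\hat\ell,\sigma)\ge\lambda$, and hence $\sigma(\hat\ell)\le\sigma$. Every $\sigma\ge(1+\zeta)\sigma^*$ is accepted, because Lemma 4.3, applied to an S-line, gives $\hat G\ge\lambda+\zeta/8-2\xi=\lambda+\xi$.

We bisect the interval $[0,2n\omega_0]$, keeping an upper end which is accepted and a lower end which is zero or not accepted. After $O(\log(n/\eta))$ rounds its length is at most $\zeta\omega_0/(20n)\le\zeta\sigma^*$. The upper end $\hat\sigma$ and the line $\ell_S$ found for it then satisfy

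$$\sigma^*\le\sigma(\ell_S)\le\hat\sigma\le(1+2\zeta)\sigma^* .$$

Finally, let $\ell_M$ be the line returned by Lemma 4.2 for the scale $c\hat\sigma$. An exact MM-line $\ell^\circ$ satisfies $G(\ell^\circ,c\hat\sigma)\ge G(\ell^\circ,c\sigma^*)\ge\lambda$. By Lemmas 4.3 and 4.2,

$$G(\ell_M,c\sigma^*)\ge G(\ell_M,c\hat\sigma)-2n\zeta\ge G(\ell^\circ,c\sigma^*)-3\xi-2n\zeta\ge G(\ell^\circ,c\sigma^*)-\eta .$$

An update consists of $O(1)$ tree operations and $O(\log(n/\eta))$ applications of Lemma 4.2. The trees occupy $O(nd^2)$ space. □

The approximation does not reduce the breakdown point.

**Corollary 4.4** *The lines $\ell_S$ and $\ell_M$ remain bounded if at most $\lfloor n/2\rfloor-1$ values of the window are replaced arbitrarily.*

*Proof.* At least $\nu$ values are unchanged. Applying (4) to the zero line shows that $\sigma^*$ remains bounded. By Theorem 2.2 and (3), so do $\omega(\ell_S)$ and $\omega(\ell_M)$. Each of the two lines therefore has bounded residuals at $\nu$ times, and at least two of these times carry unchanged values. □

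## 5 Conclusions

Unless satisfiability with wide constraints can be decided exponentially faster than by exhaustive search, the linear update time of Bernholt and Fried is optimal up to a factor $n^{o(1)}$. Under the same assumption, a rank tolerance $n^\gamma$ with $\gamma<\frac12$ still requires polynomial time per update. These are worst-case statements. They leave room for subpolynomial savings and for faster algorithms on random data.

A breakdown point of 50 % does not require such a cost. For equidistant data, the S- and MM-objectives with Welsch loss can be optimised globally, to any inverse polynomial accuracy, in polylogarithmic time per update. The guarantee concerns the objective values, so among several nearly optimal lines any one may be returned. The algorithm has not been implemented, and its constants are large. A practical version would need a cheaper way to maximise the polynomial in Lemma 4.2.
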